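# Minimax rates under smoothness of the nuisance functions of an orthogonal score, with application to causal inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neyman-orthogonal score for a two-step problem involves two functions: a first-step regression and an auxiliary weight. This paper determines how accurately the target can be estimated when these functions have smoothness $s$ and $t$ on $[0,1]^p$ and no other conditional mean is assumed smooth. For every smooth score satisfying a rank condition, and a known or sufficiently smooth covariate density, the minimax root mean squared error is of order
$$n^{-1/2}+n^{-\frac{2(s+t)}{2(s+t)+p}}+\mathbf 1\{s<p/4\}\,n^{-\frac{3s}{2s+p}}(\log n)^{\operatorname{sgn}(s-t)/2}.$$
The first two terms are familiar from doubly robust functionals. The third is the cube of the first-step rate times an exact logarithmic factor, and it persists when the weight is known. We apply the result to a causal effect identified by a binary instrumental variable, which includes the average treatment effect as a special case.

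## 1 Introduction

Debiased machine learning reduces inference on a target parameter to estimation of the nuisance functions in a Neyman-orthogonal score [3, 4]. Ren, Su, Liu, McKeague and Zhao [10] give closed forms for such scores. In their instrumental variable application, the score needs only the instrumental propensity score and *one* further function. That function mixes the two outcome regressions and determines neither of them. They obtain asymptotic normality when both nuisance functions are estimated at rate $o_p(n^{-1/4})$, which for Hölder functions of $p$ covariates corresponds to smoothness above $p/2$.

We ask what the best attainable accuracy is when the two functions in the score are smooth and nothing else is. Existing minimax theory addresses different models. If the propensity score has smoothness $s$ and *each* outcome regression has smoothness $t$, then the optimal rate for a treatment effect, with a sufficiently regular design, is $n^{-1/2}+n^{-2(s+t)/(2(s+t)+p)}$ [11, 12, 13]. See [8, 9, 17] for related estimators and extensions. When only black-box error bounds on the nuisance estimators are available, first-order debiasing is optimal [6]. Chernozhukov and Shi [5] develop higher-order corrections for nonlinear functionals of a regression, with bias and variance bounds expressed through a learned working space. We know of no result giving the minimax rate under smoothness of the score's own two functions.

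We make two contributions. First, for a general class of scores we show that this rate is
$$\rho_n=n^{-1/2}+n^{-\frac{2(s+t)}{2(s+t)+p}}+\mathbf 1\{s<p/4\}\,n^{-\frac{3s}{2s+p}}(\log n)^{\operatorname{sgn}(s-t)/2},\tag{1}$$
where $s$ is the smoothness of the regression and $t$ that of the weight. For $s<p/4$ the last term takes three forms.

- **Case I** ($t<s$). The errors from about $\log n$ pairs of resolution levels accumulate, and the term is $n^{-3s/(2s+p)}\sqrt{\log n}$.
- **Case II** ($t=s$). One level dominates, and the term is $n^{-3s/(2s+p)}$.
- **Case III** ($t>s$, including a known weight). The error can be spread over about $\log n$ levels, and the term is $n^{-3s/(2s+p)}/\sqrt{\log n}$.

Second, we apply (1) to the causal effect studied in [10]. This shows exactly when leaving the conditional treatment effect arbitrary costs nothing in rate, and how much it costs otherwise.

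Section 2 gives the estimator and the matching lower bound. Section 3 treats the instrumental variable model, and Section 4 concludes. The proofs of the results in Section 2 are in the Appendix.

## 2 Minimax semiparametric estimation with two smooth nuisance functions

We observe $n$ independent copies of $W=(X,O)$ with law $P$, where $X\in[0,1]^p$ and $O$ includes a scalar $Z$. For a known function $\varphi$, the first step and the target are
$$g_0(x)=E[Z\mid X=x],\qquad \beta_0=E\,\varphi(g_0(X);O).$$
Primes denote derivatives of $\varphi$ in its first argument. If the first step is defined by least squares or cross-entropy, Theorem 2 of [10] yields the orthogonal score
$$\psi^*(\beta,g,h;w)=\varphi(g;o)+(g-z)h-\beta,\qquad h_0(x)=-E[\varphi'(g_0(X);O)\mid X=x].\tag{2}$$

**Assumption 1.**

(a) (Design) $X$ has a density $\pi$ that is bounded above and away from zero.

(b) (Smooth score) $Z$ is bounded. The map $\varphi(\cdot\,;o)$ is infinitely differentiable on a compact interval $\mathcal G$. It and each of its derivatives are bounded uniformly in $o$.

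Let $\mathcal C^s$ be the Hölder–Zygmund space on $[0,1]^p$, which is the usual Hölder space when $s$ is not an integer. Fix $s,t,R>0$ and a compact interval $\mathcal G_0$ in the interior of $\mathcal G$. The model $\mathcal P$ consists of all laws with covariate density $\pi$ such that
$$g_0(x)\in\mathcal G_0\ \text{ for all }x,\qquad \|g_0\|_{\mathcal C^s}\le R,\qquad \|h_0\|_{\mathcal C^t}\le R .$$
No smoothness is imposed on the conditional mean of $\varphi''$.

### 2.1 A multiresolution estimator

Let $\Pi_j$ be the $L^2(P_X)$ projection onto functions that are polynomials of degree at most $\lfloor s\vee t\rfloor$ on each dyadic cube of side $2^{-j}$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$, and use the same symbols for the kernels of these operators. With $\bar s=s\wedge(p/4)$, define
$$j_0=\Big\lfloor\frac{\log_2n}{2\bar s+p}\Big\rfloor,\quad I=\Big\lfloor\frac{\log_2n}{p}\Big\rfloor,\quad M=\Big\lceil\frac{3\log_2n}{2(2\bar s+p)}\Big\rceil,\quad J=\Big\lceil\frac{2\log_2n}{2(s+t)+p}\Big\rceil .$$
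Choose weights $\lambda_j\in[0,1]$ as follows.

- **(W1)** If $t<s$ and $s+t<p/2$, set $\lambda_j=\mathbf 1\{j\le M\vee J\}$.
- **(W2)** If $t=s<p/4$, or if $s\ge p/4$ and $s+t\ge p/2$, set $\lambda_j=\mathbf 1\{j\le M\}$.
- **(W3)** If $t>s$ and $s<p/4$, let $\lambda_j$ be $\frac12-\frac{j-M}{2\Lambda}$ clipped to $[0,1]$. Here $\Lambda=\lfloor\kappa M\rfloor$, and $\kappa\in(0,1/3)$ satisfies $(1-\kappa)(s+t)>2s$ and $3(1-\kappa)p>4s+2p$.

These choices cover all $(s,t)$. Write $\gamma_{ij}=\lambda_i+\lambda_j-1$.

**Algorithm 1 (Multiresolution estimation).**

*Step I: Splitting.* Form five disjoint subsamples $S_0,\dots,S_4$ of size $\lfloor n/5\rfloor$, with empirical measures $\mathbb P^{(0)},\dots,\mathbb P^{(4)}$.

*Step II: Pilot.* Compute $x\mapsto\mathbb P^{(0)}[Z\,\Pi_{j_0}(x,X)]$. On each cube of side $2^{-j_0}$ where this function leaves $\mathcal G$, replace it by a fixed element of $\mathcal G_0$. Call the result $\hat g$.

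*Step III: Residual projections.* For $l=1,2,3$, set
$$\hat u^{(l)}_j(x)=\mathbb P^{(l)}[\{Z-\hat g(X)\}\Delta_j(x,X)],\qquad \hat u^{(l)}=\sum_{j\le I}\hat u_j^{(l)}.$$

*Step IV: Target.* With $\varphi$ and its derivatives evaluated at $(\hat g(X);O)$, return
$$\hat\beta_n=\mathbb P^{(4)}\Big[\varphi+\varphi'\sum_j\lambda_j\hat u^{(1)}_j+\frac{\varphi''}2\sum_{i+j\le2M}\gamma_{ij}\hat u_i^{(1)}\hat u_j^{(2)}+\frac{\varphi'''}6\hat u^{(1)}\hat u^{(2)}\hat u^{(3)}\Big].$$

Inner products and $L^q$ norms in this subsection refer to $P_X$.

**Proposition 1.** *Let $u=g_0-\hat g$ and $A_k(x)=E[\varphi^{(k)}(\hat g(X);O)\mid X=x,S_0]$. Under Assumption 1, for large $n$ and uniformly over $\mathcal P$,*
$$\begin{aligned}\beta_0-E[\hat\beta_n\mid S_0]={}&-\sum_j(1-\lambda_j)\langle\Delta_jh_0,\Delta_jg_0\rangle+\frac12\sum_{i+j>2M}\gamma_{ij}\langle A_2,\Delta_ig_0\,\Delta_jg_0\rangle\\&+O\big(n^{-s/p}\|u\|_2^2+\|u\|_4^4\big).\end{aligned}\tag{3}$$

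The first sum is the usual product bias. The second contains pairs $i\ne j$ because $A_2$ may be rough. Estimating the pair $(i,j)$ adds variance of order $2^{(i+j)p}/n^3$, while omitting it adds bias of order $2^{-(i+j)s}$. For $s<p/4$, variance and squared bias balance along the whole line $i+j=2M$. A smoother $h_0$ leaves room to taper the weights, and (W3) makes $\gamma_{ij}$ vanish on that line.

**Theorem 1 (Upper bound).** *Let Assumption 1 hold.*

*(i) If $\pi$ is known, then $\sup_{P\in\mathcal P}\{E(\hat\beta_n-\beta_0)^2\}^{1/2}\lesssim\rho_n$.*

*(ii) The same rate is attainable uniformly over unknown densities $\pi$ that are bounded below by a fixed positive constant and lie in a fixed ball of $\mathcal C^{s_\pi}$, where $s_\pi>p$.*

Proposition 1 and Theorem 1 are proved in Appendix B.

**Remark 1 (Comparison with earlier higher-order estimators).** Taylor expansion around a pilot is a classical device [2]. The use of independent subsamples for separate factors follows [9]. Chernozhukov and Shi [5] use closely related products of projected residuals, and complete a curvature-weighted square by reweighting the pairwise correction. Multiresolution truncation of cubic terms appears in [7, 14], and truncation along a hyperbola in [11]. In those papers it makes the cubic terms no larger than the quadratic rate. Here the truncation itself determines the rate, and the taper (W3) is what attains the exact logarithmic factor.

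### 2.2 The lower bound

**Assumption 2 (Rank condition).** There is a law $P_*$ for $O$ with the following properties, where $g_*=E_*Z$ and $h_*=-E_*\varphi'(g_*;O)$.

(a) $g_*$ is interior to $\mathcal G_0$, $\|g_*\|_{\mathcal C^s}<R$ and $\|h_*\|_{\mathcal C^t}<R$.

(b) The functions $1$, $Z$, $\varphi'(g_*;O)$ and $\varphi''(g_*;O)$ are linearly independent in $L^2(P_*)$.

**Remark 2 (Assumption 2).** Part (b) lets the conditional mean of $\varphi''$ vary while $g_0$ and $h_0$ stay fixed. Some such condition is needed. For the single-arm mean, $\varphi=zy/g$ and $\varphi''=-2\varphi'/g$. In that problem $(g_0,h_0)$ determines the outcome regression, so the rate of [13] applies when $t\le s$.

**Theorem 2 (Lower bound).** *Let Assumptions 1 and 2 hold, with $\pi$ known.*

*(i) $\inf_{\hat\beta}\sup_{P\in\mathcal P}\{E(\hat\beta-\beta_0)^2\}^{1/2}\gtrsim\rho_n$.*

*(ii) If $s<p/4$, the minimax risk over the submodel $h_0\equiv h_*$ is of exact order $n^{-3s/(2s+p)}/\sqrt{\log n}$.*

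*Both lower bounds remain valid if the law of $O$ must be absolutely continuous with respect to $P_*$ and $\|g_0-g_*\|_{\mathcal C^s}+\|h_0-h_*\|_{\mathcal C^t}$ must be below any fixed positive number.*

The proof is in Appendix C.

**Remark 3 (Comparison with [2, 12]).** These papers perturb the nuisance functions at one scale and reduce the testing problem to moments within independent blocks. We use the same reduction, but need about $\log n$ interacting scales. In Case III the weight is held constant. The difference between the second moments of our two priors then has to telescope across the scales, until only an undetectable term at the finest scale remains.

## 3 Application to a causal effect with a binary instrument

### 3.1 Notation and model

Let $O=(Z,D,Y)$ consist of a binary instrument, a binary treatment and an outcome with $|Y|\le1$. Assume conditional instrument independence, exclusion, relevance and monotonicity, as in [1, 10]. The target in [10] is
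$$\beta_0=E[\{Y(1)-Y(0)\}\mathbf 1\{D(1)>D(0)\}].$$
Abadie's weights [1] identify it as $E\varphi(g_0(X);O)$ with $\varphi(g;o)=zy/g-(1-z)y/(1-g)$. When $D=Z$, it is the average treatment effect.

Put $f_0=\operatorname{logit}g_0$, $\mu_z(x)=E[Y\mid Z=z,X=x]$ and $\tau=\mu_1-\mu_0$. By (2), $h_0=\mu_1/g_0+\mu_0/(1-g_0)$, and hence
$$\mu_1=g_0(1-g_0)h_0+g_0\tau,\qquad \mu_0=g_0(1-g_0)h_0-(1-g_0)\tau .$$
Smoothness of $(f_0,h_0)$ therefore imposes no smoothness on $\tau$, $\mu_0$ or $\mu_1$.

### 3.2 Minimax estimation of $\beta_0$

**Theorem 3.** *Fix $R>0$, and let the covariate density be as in either part of Theorem 1. Over the instrumental variable laws with $\|f_0\|_{\mathcal C^s}\le R$ and $\|h_0\|_{\mathcal C^t}\le R$, the minimax root mean squared error for $\beta_0$ is of order $\rho_n$. The same holds in the submodel $D=Z$.*

*Proof.* The function $g_0=\operatorname{expit}f_0$ lies in a $\mathcal C^s$ ball and stays away from $0$ and $1$, so Theorem 1 applies.

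For the lower bound, let $Z\in\{0,1\}$ and $Y\in\{-1,1\}$ be independent and uniform under $P_*$, with $D=Z$. Then $g_*=1/2$, $h_*=0$, $\varphi'(g_*;O)=-4Y$ and $\varphi''(g_*;O)=16(2Z-1)Y$, so the rank condition holds. Every law with $D=Z$ and $0<g_0<1$ is compatible with the instrumental variable assumptions: take $D(z)=z$, and draw $Y(z)$ from the law of $Y$ given $(X,Z=z)$, independently of $Z$ given $X$. Theorem 2, applied in a small neighborhood of $(g_*,h_*)$, completes the proof. ∎

**Remark 4 (The cost of an arbitrary conditional effect).** The rate of [12, 13] survives without smoothness of $\tau$ exactly when $s\ge p/4$, or when $s<p/4$ and $t<s(p+2s)/\{2(p-s)\}$. Table 1 illustrates the loss for equal smoothness.

*Table 1. Error rates for $\beta_0$ when $s=t<p/4$.*

| Setting | Rate | At $s=p/8$ |
|---|---|---|
| First-order remainder bound, with nuisance errors $n^{-s/(2s+p)}$ | $n^{-2s/(2s+p)}$ | $n^{-1/5}$ |
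| Minimax, with $f_0,h_0$ smooth (Theorem 3) | $n^{-3s/(2s+p)}$ | $n^{-3/10}$ |
| Minimax, with $f_0,\mu_0,\mu_1$ smooth [12, 13] | $n^{-4s/(4s+p)}$ | $n^{-1/3}$ |

**Remark 5 (Normalization of the weight).** Section 3 of [10] writes the score using $-g_0(1-g_0)h_0=-\{(1-g_0)\mu_1+g_0\mu_0\}$. Up to sign, this is the oracle adjustment that Wang and Shah [16] use with a sparse logistic propensity score. If smoothness $t$ is imposed on this function instead, Theorem 3 is unchanged for $t\le s$, because the two models agree up to their radii. For $t>s$, Theorem 2 and the case $t=s$ of Theorem 1 determine the rate up to a factor $\sqrt{\log n}$.

## 4 Conclusion

We have found the minimax rate, up to constants, when smoothness is assumed only for the two functions in an orthogonal score. Below first-step smoothness $p/4$, the rate contains the cube of the first-step error. Making the weight smoother than the first step, or even revealing it, improves the rate at $t=s$ by only $\sqrt{\log n}$. Our estimator uses $(s,t)$, and our upper bound does not cover an unknown rough covariate density. Those two extensions are not addressed here.

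## Appendix A. Notation

The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ hide constants that depend only on the fixed features of the model, and $n$ is large throughout. Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$, called level $j$. For a cube $Q$, $3Q$ is the concentric cube with three times its side.

We use two standard facts about $\mathcal C^s=B^s_{\infty,\infty}$, along with its stability under products and smooth composition [15].

- **(S1)** On any cube of side $\delta$, a function $f$ is uniformly within $C\|f\|_{\mathcal C^s}\delta^s$ of a polynomial of degree at most $\lfloor s\rfloor$.
- **(S2)** If $\|\partial^\alpha f_j\|_\infty\le2^{j|\alpha|}$ for $|\alpha|\le\lfloor s\rfloor+1$, then $\|\sum_{j\ge0}2^{-js}f_j\|_{\mathcal C^s}\le C$.

By Assumption 1(a), $|\Pi_j(x,x')|\lesssim2^{jp}$, and this kernel vanishes unless $x$ and $x'$ share a level-$j$ cube. So $\Pi_j$ is bounded on every $L^q$, uniformly in $j$. By (S1),
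$$\|\Delta_jg_0\|_\infty\lesssim2^{-js},\qquad\|\Delta_jh_0\|_\infty\lesssim2^{-jt}.\tag{4}$$

## Appendix B. Proofs of Proposition 1 and Theorem 1

Set $(J_1,J_2)$ equal to $(M\vee J,M\vee J)$, $(M,M)$ or $(M-\Lambda,M+\Lambda)$ under (W1), (W2) or (W3), respectively. Then $\lambda_j=1$ for $j\le J_1$ and $\lambda_j=0$ for $j>J_2$. Since $j_0/M\to2/3$ and $\lim J_2/M<4/3$, the definitions give
$$j_0\le I\le J_1,\qquad j_0+J_2\le2M\le J_1+J_2 .$$
Two consequences follow for pairs with $\gamma_{ij}\neq0$:
$$i+j\le2M\ \Rightarrow\ i,j\le J_2,\qquad\quad i+j>2M\ \Rightarrow\ i,j>j_0.\tag{5}$$
Write $u_j=\Delta_ju$. For $j>j_0$ we have $u_j=\Delta_jg_0$, because $\hat g$ is in the range of $\Pi_{j_0}$.

### B.1 Proof of Proposition 1

Taylor's theorem gives
$$\beta_0=\int\big(A_0+A_1u+\tfrac12A_2u^2+\tfrac16A_3u^3\big)dP_X+O(\|u\|_4^4),\qquad -h_0=A_1+A_2u+O(u^2).$$
By independence of the subsamples,
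$$E[\hat\beta_n\mid S_0]=\int\Big(A_0+A_1\sum_j\lambda_ju_j+\tfrac12A_2\sum_{i+j\le2M}\gamma_{ij}u_iu_j+\tfrac16A_3(\Pi_Iu)^3\Big)dP_X .$$
Let $e=\sum_j(1-\lambda_j)u_j$. By (4), both $\|e\|_\infty$ and $\|u-\Pi_Iu\|_\infty$ are $O(n^{-s/p})$. Thus the cubic terms differ by $O(n^{-s/p}\|u\|_2^2)$. The linear terms differ by
$$\langle A_1,e\rangle=-\langle h_0,e\rangle-\langle A_2,ue\rangle+O(n^{-s/p}\|u\|_2^2).$$
Finally, $\frac12u^2-ue=\frac12\sum_{i,j}\gamma_{ij}u_iu_j$, and the series converges absolutely. Subtracting the two expansions and using (5) gives (3). ∎

### B.2 Proof of Theorem 1

(i) Put $\varepsilon=n^{-\bar s/(2\bar s+p)}$ and $\Gamma_m^2=\sum_{i+j=m}\gamma_{ij}^2$.

*Pilot.* On each level-$j_0$ cube, the unmodified pilot has bias $O(\varepsilon)$. By Rosenthal's inequality for its finitely many coefficients, the supremum of its stochastic error on that cube has eighth moment $O((2^{j_0p}/n)^4)=O(\varepsilon^8)$. The modification occurs only on cubes where the supremum error already exceeds a fixed constant. Hence $E\|u\|_8^8\lesssim\varepsilon^8$. The remainder in (3) therefore has root mean square $O(n^{-s/p}\varepsilon^2+\varepsilon^4)$, which is smaller than $\varepsilon^3$ by a power of $n$.

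*Bias.* By (4), the first sum in (3) is $O(2^{-J_1(s+t)})$.

For the second, fix $m$ and set $q_j=\Delta_{m-j}g_0\,\Delta_jg_0$ for $m/2\le j\le m$. If $m/2\le l<j$, then $q_jq_l=q\,\Delta_jg_0$, where $q$ is a polynomial of bounded degree on each level-$l$ cube and $\|q\|_\infty\lesssim2^{-(2m-j)s}$. On a cube of level $j-1$, the oscillation of $q$ is $O(2^{l-j}\|q\|_\infty)$ and $\Delta_jg_0$ has $P_X$-integral zero. Therefore
$$|\langle q_j,q_l\rangle|\lesssim2^{-2ms}2^{-|j-l|},$$
and this also holds for $j=l$. It follows that $\|\sum_{i+j=m}\gamma_{ij}\Delta_ig_0\Delta_jg_0\|_2\lesssim2^{-ms}\Gamma_m$. Since $A_2$ is bounded, the second sum in (3) is $O(\sum_{m>2M}2^{-ms}\Gamma_m)$.

*Variance.* Condition on $S_0$. If a function $G$ is computed from $S_1,S_2,S_3$, then
$$\operatorname{Var}\mathbb P^{(4)}[\varphi^{(k)}G]\lesssim n^{-1}E\|G\|_2^2+\operatorname{Var}\langle A_k,G\rangle.\tag{6}$$
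Let $\nu_j^{(l)}=\hat u_j^{(l)}-u_j$. In an orthonormal basis adapted to the $\Delta_j$, the coefficients of $(\nu_j^{(l)})_j$ have covariance at most $(C/n)\mathrm{Id}$, because $Z-\hat g$ is bounded. The tensor product of two independent such vectors has covariance at most $(C/n)^2\mathrm{Id}$.

For the constant and linear terms, (6) is $O(n^{-1}+2^{J_2p}n^{-2})$. For the cubic term, $\sup_xE\hat u^{(l)}(x)^2\lesssim1$. Independence and the Efron–Stein inequality over the three subsamples then bound (6) by $O(n^{-1})$.

For the quadratic term, set $a_i=\sum_{j\le2M-i}\gamma_{ij}u_j$. Then $\|a_i\|_2\le\|u\|_2$, and $a_i=0$ for $i>J_2$ by (5). Expand $G$ into three kinds of term. The deterministic term has $L^2$ norm $O(M^2\|u\|_4^2)$. Each of the two terms $G_1=\sum_ia_i\nu_i^{(l)}$ satisfies
$$E\|G_1\|_2^2\lesssim\frac1n\sum_i2^{ip}\|a_i\|_2^2\lesssim\frac{2^{J_2p}}n,\qquad
\operatorname{Var}\langle A_2,G_1\rangle\lesssim\frac1n\sum_i\|\Delta_i(A_2a_i)\|_2^2\lesssim\frac{M\|u\|_2^2}n.$$
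The term $G_2=\sum_{i+j\le2M}\gamma_{ij}\nu_i^{(1)}\nu_j^{(2)}$ satisfies
$$E\|G_2\|_2^2\lesssim\frac1{n^2}\sum_{m\le2M}2^{mp}\Gamma_m^2,\qquad
\operatorname{Var}\langle A_2,G_2\rangle\lesssim\frac{\|\Pi_{J_2}A_2\Pi_{J_2}\|^2_{\rm HS}}{n^2}\lesssim\frac{2^{J_2p}}{n^2},$$
where $A_2$ acts by multiplication.

*Conclusion.* We have $2^{-2Ms}\le\varepsilon^3$ and $2^{Mp}n^{-3/2}\asymp\varepsilon^3$. Apart from the negligible remainder, the root mean squared error is therefore at most a constant times
$$n^{-1/2}+\frac{2^{J_2p/2}}n+2^{-J_1(s+t)}+\varepsilon^3\sum_{m\ge0}2^{-|m-2M|\min(s,p/2)}\,\Gamma_m.\tag{7}$$

Under (W1), $\Gamma_m^2\le m+1$, so (7) is $O(n^{-2(s+t)/(2(s+t)+p)}+\varepsilon^3\sqrt{\log n})$. If $s\ge p/4$, then $\varepsilon^3=n^{-1/2}$ and the first of these two terms dominates.

Under (W2), $\gamma_{ij}\ne0$ only if $i,j\le M$ or $i,j>M$. So $\Gamma_m^2\le|m-2M|+1$, and (7) is $O(\varepsilon^3)$.

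Under (W3), the formula for the weights gives $1-\lambda_i=\lambda_{2M-i}$ for every integer $i$. Hence
$$|\gamma_{ij}|=|\lambda_j-\lambda_{2M-i}|\le\frac{|i+j-2M|}{2\Lambda},\qquad\Gamma_m\le\frac{\sqrt{m+1}\,|m-2M|}{2\Lambda}.$$
The last term of (7) is $O(\varepsilon^3\sqrt M/\Lambda)=O(\varepsilon^3/\sqrt{\log n})$. Since $s<p/4$, the conditions on $\kappa$ make the other terms smaller by a power of $n$.

In each case the bound is $O(\rho_n)$.

(ii) Replacing $t$ by $t\wedge p$ does not change the order of $\rho_n$, so assume $t\le p$. From a sixth subsample, compute a projection estimator $\hat\pi$, clipped to the bounds on $\pi$. The pilot argument gives $(E\|\hat\pi-\pi\|_8^8)^{1/8}\lesssim n^{-s_\pi/(2s_\pi+p)}$. This is smaller by a power of $n$ than $n^{-1/3}\le\varepsilon^2$.

Use projections in Lebesgue $L^2$, and divide the summands in Steps II and III by $\hat\pi(X)$. The pilot bound and the variance bounds continue to hold. In the conditional mean of $\hat\beta_n$, the function $u$ is replaced by $u\pi/\hat\pi$. This changes the mean by $O(M^2\|u\|_4\|\hat\pi-\pi\|_4)$, which is negligible. The bias calculation then applies with $A_k\pi$ and $h_0\pi\in\mathcal C^t$ in place of $A_k$ and $h_0$. ∎

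## Appendix C. Proof of Theorem 2

Throughout, $c>0$ is a small constant chosen last, and implicit constants in upper bounds do not depend on it. A *sign* is a uniform $\pm1$ variable. All signs introduced below are independent.

### C.1 A three-parameter family and a testing lemma

By Assumption 2(b), there are bounded $P_*$-centered functions $e_1,e_2,e_3$ whose inner products with $(Z,\varphi'(g_*;O),\varphi''(g_*;O))$ are, respectively,
$$(1,-E_*\varphi''(g_*;O),0),\qquad(0,1,0),\qquad(0,0,1).$$
For small functions $u,v,w$ of $x$, let $P_{u,v,w}$ have covariate density $\pi$ and conditional density $1+ue_1+ve_2+we_3\ge1/2$ with respect to $P_*$. Under this law,
$$\begin{gathered}g_0=g_*+u,\qquad h_0=h_*-G_0(u)-G_2(u)v-G_3(u)w,\\ \beta_0=\int\{F_0(u)+F_2(u)v+F_3(u)w\}\,dP_X.\end{gathered}\tag{8}$$
Here $F_0(u)=E_*[\varphi(g_*+u;O)(1+ue_1)]$ and $G_0(u)=h_*+E_*[\varphi'(g_*+u;O)(1+ue_1)]$. For $l=2,3$, $F_l(u)=E_*[\varphi(g_*+u;O)e_l]$ and $G_l=F_l'$. These functions are smooth, and
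$$G_0(u)=O(u^2),\qquad F_2(u)=F_2(0)+u+O(|u|^3),\qquad F_3(u)=F_3(0)+\tfrac12u^2+O(|u|^3).\tag{9}$$

**Lemma 1.** *Partition $[0,1]^p$ into $k\ge n$ congruent cubes, called blocks. Let $(u,v,w)$ be small random functions whose restrictions to different blocks are independent. Put $\mathbb M_\pm=E\,P_{u,\pm v,\pm w}^{\otimes n}$. Consider all moments*
$$\Psi(x_1,\dots,x_m)=E[f_1(x_1)\cdots f_m(x_m)],\qquad f_l\in\{u,v,w\},$$
*with an odd number of factors from $\{v,w\}$. Let $d_m$ bound their $L^2$ norms when $x_1,\dots,x_m$ are independent and uniform on any one block. Then the Hellinger distance satisfies*
$$H^2(\mathbb M_+,\mathbb M_-)\lesssim k\sum_{m\ge1}\frac{(Cn/k)^m}{m!}\,d_m^2 .$$

*Proof.* The argument follows [2, 12]. Block memberships have the same law under both mixtures. Given these memberships, both mixtures are products over blocks, and $H^2$ is subadditive.

In a block with $\nu$ observations, the two densities are
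$$p_\pm=E\prod_{l\le\nu}\{1+(ue_1\pm ve_2\pm we_3)(W_l)\}\ge2^{-\nu}.$$
Expand the product. Terms indexed by different subsets of observations are orthogonal, because the $e_l$ are centered. Only the moments in the statement contribute to $p_+-p_-$. So the block contributes at most $2^\nu\sum_m\binom\nu mC^md_m^2$. Finally, $\nu$ is binomial with success probability $O(1/k)$, so $E[2^\nu\binom\nu m]\lesssim(Cn/k)^m/m!$. ∎

We use the usual reduction to testing. Suppose two priors on $\mathcal P$ give mixtures within total variation $1/2$. Suppose also that the prior means of $\beta_0$ differ by $\rho$, and that its prior variances are $o(\rho^2)$. Thresholding an estimator at the midpoint and applying Chebyshev's inequality shows that the minimax risk is $\gtrsim\rho$.

For all the priors below, $\beta_0$ is a sum of $k\ge n$ block contributions of size $O(1/k)$, and contributions from nonadjacent blocks are independent. Its variance is thus $O(1/n)$, which suffices because $\rho\gg n^{-1/2}$.

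### C.2 The first two terms of (1)

Take $w=0$ and a small constant $v\neq-F_0'(0)$. The two laws with constant $u=\pm cn^{-1/2}$ have squared Hellinger distance $O(c^2/n)$. By (8) and (9), their targets differ by order $cn^{-1/2}$. This gives the first term.

The second term is dominated by the other two unless $t<s$ and $s+t<p/2$, so assume these inequalities. Fix a smooth function $0\le b\le1$ that is supported inside the unit cube and equals one on a set of volume at least $3/4$. Let $b_Q$ be its rescaling to $Q$. As in [12], use blocks $\mathcal D_J$, signs $\xi_Q$, and
$$u=c2^{-Js}\sum_Q\xi_Qb_Q,\qquad v=c2^{-Jt}\sum_Q\xi_Qb_Q,\qquad w=0 .$$
By (8) and (S2), the laws $P_{u,\pm v,0}$ lie in $\mathcal P$. A nonzero moment in Lemma 1 has even order, so it contains both $u$ and $v$. Thus $d_1=0$ and $d_m\le c^22^{-J(s+t)}$, which gives $H^2\lesssim c^4n^22^{-J(p+2s+2t)}\le c^4$. By (9), the prior means differ by order $c^22^{-J(s+t)}$, as required.

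### C.3 The third term in Cases I and II

From now on $s<p/4$. Write $\bar i=2M-i$ and $r=2^{-2Ms}\asymp n^{-3s/(2s+p)}$. By the definition of $M$,
$$n^3r^22^{-2Mp}\le1,\tag{10}$$
and $2^{Mp}/n$ grows as a power of $n$.

We first record a volume bound. Let $K\le M$ and $N=2^{(M-K)p}$. For independent uniform points in a cube of side at least $2^{-K}$, define the events $E_j^{ab}=\{\|x_a-x_b\|_\infty\le4\cdot2^{-j}\}$ for $a\ne b$. Then $\Pr(E_j^{ab})\lesssim2^{-(j-K)p}$. For two different pairs these bounds multiply, since one can integrate first over a point that belongs to only one pair. Expanding the square gives, for $\{a,b\}\neq\{a',b'\}$,
$$\Big\|\sum_{i=K}^M\mathbf 1_{E_{\bar i}^{ab}}\mathbf 1_{E_i^{a'b'}}\Big\|_2^2\lesssim N^{-2}\sum_{i,l=K}^M2^{-|i-l|p}\lesssim\frac{M-K+1}{N^2}.\tag{11}$$

If $t=s$, let $K=M$. If $t<s$, let $K=M-\lfloor\kappa_0M\rfloor$. Here $\kappa_0\in(0,1/3)$ is so small that $Ks\ge\bar Kt$ and
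$$n2^{-Mp}2^{(M-K)(3p+4s)}\to0.\tag{12}$$
The blocks are $\mathcal D_K$. Put $L=M-K+1$ and $\theta=L^{-1/2}$. With signs $\xi$ and $\eta$, and $\mathrm i=\sqrt{-1}$, take $v=0$ and
$$u=c\sum_{i=K}^M\sum_{Q\in\mathcal D_i}\xi_Q\Big(2^{-is}b_Q+2^{-\bar is}\!\!\sum_{Q'\in\mathcal D_{\bar i},\,Q'\subset Q}\!\!\eta_{Q'}b_{Q'}\Big),\qquad
w=c\operatorname{Im}\prod_{i=K}^M\Big(1+\mathrm i\theta\sum_{Q'\in\mathcal D_{\bar i}}\eta_{Q'}b_{Q'}\Big).$$
The function $w$ is a classical Riesz product. It is odd in $\eta$, is bounded by $c\sqrt e$, and satisfies $E[\eta_{Q'}w]=c\theta b_{Q'}$.

*Membership.* By (S2), $\|u\|_{\mathcal C^s}\lesssim c$. Also $\|\partial^\alpha u\|_\infty\lesssim c2^{-Ks}2^{\bar K|\alpha|}$, and Leibniz's rule gives $\|\partial^\alpha w\|_\infty\lesssim c2^{\bar K|\alpha|}$. Since $G_0(0)=G_3(0)=0$, the derivatives of $h_0-h_*$ obey the same bound as those of $u$. Because $Ks\ge\bar Kt$, (S2) gives $\|h_0-h_*\|_{\mathcal C^t}\lesssim c$.

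*Distance.* By symmetry in $\xi$ and in $\eta$, a nonzero moment in Lemma 1 has a positive even number of factors $u$. So $d_1=d_2=0$. The only nonzero type of third moment is
$$E[u(x_1)u(x_2)w(x_3)]=c^3r\theta\sum_{i}\sum_{Q'\subset Q}\{b_Q(x_1)b_{Q'}(x_2)+b_{Q'}(x_1)b_Q(x_2)\}\,b_{Q'}(x_3),\tag{13}$$
where $Q\in\mathcal D_i$ and $Q'\in\mathcal D_{\bar i}$. By (11), $d_3\lesssim c^3r/N$. By (10), the term $m=3$ in Lemma 1 is $O(c^6)$. For $m\ge4$ we have $d_m\lesssim2^{-2Ks}$, and these terms sum to $o(1)$ by (10) and (12).

*Separation.* For each $i$, the bumps of levels $i$ and $\bar i$ both equal one on a set of volume at least $1/2$. Hence (13) gives $\int E[u^2w]\,dP_X\gtrsim c^3r\sqrt L$. By (9), the prior means differ by this integral plus $O(2^{-3Ks})=o(r)$. Since $L\asymp\log n$ in Case I and $L=1$ in Case II, both cases are proved.

### C.4 The third term in Case III, and a known weight

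We construct priors with $h_0\equiv h_*$ and separation of order $r/\sqrt{\log n}$. By (8) and (9), this constraint reads $v\approx-uw$. Steps 1–3 treat the exact relation $v=-uw$, and Step 4 corrects for the difference.

**Step 1: An auxiliary prior.** Let $K=I+3$ and take the blocks to be $\mathcal D_{K-2}$. Then $n\le k\lesssim n$ and $M-K\asymp\log n$. In each block, select one level-$K$ cube $Q$ with $3Q$ inside the block. Let $\mathcal A$ be the union of the selected cubes. In Steps 1–3, all sums run over dyadic cubes contained in $\mathcal A$.

Let $B_Q$ be rescalings of a fixed smooth function, with $0\le B_Q\le1$, $B_Q=1$ on $Q$, and support in $3Q$. Introduce signs $\xi,\chi,\eta^0,\eta^1,\eta^2$. For $K\le i<M$ and $Q\in\mathcal D_i$, set
$$\zeta_Q=\sum_{Q'\in\mathcal D_{\bar i-1},\,Q'\subset Q}\eta^1_{Q'}B_{Q'}-\sum_{Q'\in\mathcal D_{\bar i},\,Q'\subset Q}\eta^2_{Q'}B_{Q'} .$$
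Define $u=U+V$, where
$$U=c\sum_{i=K}^{M-1}\sum_{Q\in\mathcal D_i}2^{-is}\xi_QB_Q,\qquad
V=c\sum_{i=K}^{M-1}\sum_{Q\in\mathcal D_i}2^{-\bar is}\xi_Q\zeta_Q+c2^{-Ms}\sum_{Q\in\mathcal D_M}\chi_Q\Big(1-\frac{\eta_Q^0}2\Big)B_Q .$$
Each $x\in\mathcal A$ lies in the cubes of exactly $L=2(M-K)+1$ of the $\eta$-signs. With $\theta=L^{-1/2}$ and the product taken over those signs, set
$$w(x)=c\operatorname{Im}\prod_\eta(1+\mathrm i\theta\eta).$$
Put $w=0$ off $\mathcal A$, and let $v=-uw$. The variable $w(x)$ is bounded by $c\sqrt e$. It is an odd, permutation-symmetric function of its $L$ signs, and has covariance $c\theta$ with each of them. Restrictions to different blocks are independent.

**Step 2: Telescoping.** Fix $x_1$ and $x_2\in\mathcal A$. Let $Q_j\in\mathcal D_j$ contain $x_2$. Abbreviate $B_j=B_{Q_j}(x_1)$ and $\xi_i=\xi_{Q_i}$. Then
$$E[u(x_1)w(x_2)\mid\xi]=E[V(x_1)w(x_2)\mid\xi]=c^2\theta\sum_{i=K}^{M-1}2^{-\bar is}\xi_i(B_{\bar i-1}-B_{\bar i}).\tag{14}$$
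At $x_1=x_2$ all $B_j$ equal one. Thus, for every $x$,
$$E[w(x)\mid\xi]=E[u(x)w(x)\mid\xi]=0.\tag{15}$$

After averaging over $\chi$, the part of $V(x_1)V(x_2)$ that is odd in $\eta$ is $-c^2r\sum_{Q\in\mathcal D_M}\eta_Q^0B_Q(x_1)B_Q(x_2)$. So $E[V(x_1)V(x_2)w(x_2)\mid\xi]=-c^3r\theta B_M$. Together with (15), this gives
$$E[u(x_1)u(x_2)w(x_2)\mid\xi]=U(x_2)\,E[V(x_1)w(x_2)\mid\xi]-c^3r\theta B_M .$$
Substitute (14), and in its $i$th term write $U(x_2)=c2^{-is}\xi_i+U^{(i)}$, where $U^{(i)}$ does not involve $\xi_i$. The contributions of $c2^{-is}\xi_i$ telescope to $c^3r\theta(B_M-B_{\bar K})$. Therefore
$$E[u(x_1)u(x_2)w(x_2)\mid\xi]=c^2\theta\sum_{i=K}^{M-1}2^{-\bar is}\xi_iU^{(i)}(B_{\bar i-1}-B_{\bar i})-c^3r\theta B_{\bar K}.\tag{16}$$
In particular,
$$E[u(x)^2w(x)]=-c^3r\theta\,\mathbf 1_{\mathcal A}(x).\tag{17}$$

**Step 3: All moments.** We claim that
$$d_m\lesssim m^4c^2r/N\qquad\text{for all }m\ge1.\tag{18}$$
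Up to sign, each moment in Lemma 1 has the form
$$\Psi=E\Big[\prod_{a\in\mathcal S}u(x_a)\prod_{a\in\mathcal T}w(x_a)\Big],\qquad\mathcal S\cup\mathcal T=\{1,\dots,m\},\quad|\mathcal T|\text{ odd}.$$
Flipping all of $(\xi,\chi)$, or all $\eta$-signs, shows that $\Psi=0$ unless $|\mathcal S|$ is even and positive.

Link $a$ and $b$ when $E_M^{ab}$ occurs. Given $\xi$, different connected components of this graph involve disjoint sets of signs, so they are independent. Let $\Omega$ be the event that some component has at least three points.

*(a) Configurations outside $\Omega$.* Since $|\mathcal T|$ is odd, some component contains exactly one element of $\mathcal T$. If that component is a singleton, then $\Psi=0$ by (15). Otherwise label it $\{1,2\}$, with $1\in\mathcal S\setminus\mathcal T$ and $2\in\mathcal T$. We may assume $x_2\in\mathcal A$. The conditional moment of this component is (14) or (16).

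Let $\Xi(\xi)$ be the conditional mean of the factors at all the other points. Flipping $\xi_i$ leaves $w$ unchanged. It changes $u$ by $O(c2^{-is})$, and only on $3Q_i$. All factors are bounded by one, so $\Xi$ changes by $O(c2^{-is})\sum_{a>2}\mathbf 1_{E_i^{2a}}$. The $i$th term of (14) or (16) is odd in $\xi_i$ and vanishes off $E^{12}_{\bar i}$. Averaging that term over $\xi_i$ gives
$$|\Psi|\lesssim c^3r\theta\Big(\sum_{a>2}\sum_{i=K}^{M-1}\mathbf 1_{E_{\bar i}^{12}}\mathbf 1_{E_i^{2a}}+\mathbf 1_{E^{12}_{\bar K}}\Big).$$
Now sum over the possible labels of the pair, and use (11) and $\Pr(E_{\bar K}^{12})\lesssim N^{-2}$. This yields $\|\Psi\mathbf 1_{\Omega^c}\|_2\lesssim m^3c^3r/N$.

*(b) Configurations in $\Omega$.* On $\Omega$ there are at least two links, so one of them differs from any given pair. Hence
$$\Pr(\Omega)\lesssim m^3N^{-2},\qquad\Pr(\Omega\cap E_j^{ab})\lesssim m^2N^{-2}2^{-(j-M)p}.\tag{19}$$

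Suppose first that $|\mathcal S|\ge4$. For $K\le i\le M$, let group $i$ consist of the terms of $u$ that carry a level-$i$ sign $\xi$, or a sign $\chi$ if $i=M$. This group has an $\eta$-free part of size $O(c2^{-is})$ and an $\eta$-linear part of size $O(c2^{-\bar is})$. Expand $\prod_{\mathcal S}u$ into these parts.

A term contributes to $\Psi$ only if each group occurs an even number of times and the total number of $\eta$-linear parts is odd. Some group must then supply both of its parts, and their product is $O(c^2r)$. Summing over that group and its two positions gives
$$|\Psi|\lesssim m^2Mc^2r\,(Cc2^{-Ks})^{|\mathcal S|-2}\lesssim m^2c^2r .$$
By (19), $\|\Psi\mathbf 1_\Omega\|_2\lesssim m^4c^2r/N$.

Now suppose that $\mathcal S=\{1,2\}$, and write $w_{\mathcal T}=\prod_{a\in\mathcal T}w(x_a)$. After averaging over $(\xi,\chi)$, the part of $u(x_1)u(x_2)$ that is odd in $\eta$ is
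$$c^2r\Big[\sum_{i=K}^{M-1}\sum_{Q\in\mathcal D_i}\{B_Q(x_1)\zeta_Q(x_2)+B_Q(x_2)\zeta_Q(x_1)\}-\sum_{Q\in\mathcal D_M}\eta_Q^0B_Q(x_1)B_Q(x_2)\Big].$$
Each level contributes $O(1)$ to the bracket.

Fix $Q\in\mathcal D_i$, and suppose that no event $E_{\bar i}^{2a}$ with $a\neq2$ occurs. Then the cubes whose signs appear in $\zeta_Q(x_2)$ contain none of the other points. These signs are independent of $w_{\mathcal T}$, with two possible exceptions: the signs of the two cubes containing $x_2$, when $x_2\in Q$ and $2\in\mathcal T$. Those two signs have coefficients $+1$ and $-1$ in $\zeta_Q(x_2)$, and they enter $w_{\mathcal T}$ symmetrically. So $E[\zeta_Q(x_2)w_{\mathcal T}]=0$. The same argument applies to $x_1$, and therefore
$$|\Psi|\lesssim c^2r\Big(1+\sum_{j>M}\sum_{a\ne b}\mathbf 1_{E_j^{ab}}\Big).$$
By (19), $\|\Psi\mathbf 1_\Omega\|_2\lesssim m^3c^2r/N$. This proves (18).

Since $N\asymp2^{Mp}/n$, Lemma 1 and (10) now give
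$$H^2(\mathbb M_+,\mathbb M_-)\lesssim c^4nr^2/N^2\lesssim c^4.\tag{20}$$

**Step 4: Enforcing $h_0\equiv h_*$.** By (8), the constraint is $v=\Theta_0(u)+\Theta_1(u)w$, where $\Theta_0=-G_0/G_2$ and $\Theta_1=-G_3/G_2$. By (9), $\Theta_0(u)=O(u^2)$, $\Theta_1(0)=0$ and $\Theta_1'(0)=-1$.

Choose a level $J_*$, not depending on $c$, with $2^{J_*p}\asymp n^2$. Take the proportionality constant so large that, with probability at least $7/8$, no cube $3Q$ with $Q\in\mathcal D_{J_*}$ contains two sample points. Let $\delta=c2^{-J_*s}\asymp cn^{-2s/p}$. Introduce signs $\omega_Q$ for all $Q\in\mathcal D_{J_*}$, and let $\omega(x)$ be the sign of the cube containing $x$. Under hypothesis $\pm$, set
$$\tilde u=u+\delta\sum_{Q\in\mathcal D_{J_*}}\omega_QB_Q,\qquad\tilde w=\pm w+\sigma\omega,\qquad\tilde v=\Theta_0(\tilde u)+\Theta_1(\tilde u)\tilde w,$$
where the function $\sigma=\sigma_\pm$ does not depend on $\omega$ and is chosen next.

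Write $E_\omega$ for the average over $\omega$ alone. Since $\|\tilde u\|_\infty\lesssim cn^{-s/p}$, at every $x$ we have
$$E_\omega[\Theta_0(\tilde u)\pm\Theta_1(\tilde u)w]=\mp uw+O(c^2n^{-2s/p}),\qquad E_\omega[\omega\,\Theta_1(\tilde u)]=-\delta\{1+o(1)\}.$$
So there is a unique $\sigma(x)$ for which $E_\omega\tilde v(x)=\mp u(x)w(x)$, and it satisfies $|\sigma|\lesssim c$. With this choice,
$$E_\omega(\tilde u,\tilde v,\tilde w)=(u,\pm v,\pm w).\tag{21}$$

The laws $P_{\tilde u,\tilde v,\tilde w}$ satisfy $h_0\equiv h_*$ exactly, and $\|g_0-g_*\|_{\mathcal C^s}\lesssim c$ by (S2). When no level-$J_*$ cube $3Q$ contains two sample points, the $\omega$-average of the likelihood factors over the observations. By (21), it then equals the auxiliary likelihood. Each new mixture is therefore within total variation $1/8$ of the corresponding $\mathbb M_\pm$. By (20), the two new mixtures are within $1/2$ of each other when $c$ is small.

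Finally, (9) and the relation $\tilde v=-\tilde u\tilde w+O(\tilde u^2)$ show that the integrand of $\beta_0$ in (8) is
$$F_0(\tilde u)+F_2(0)\tilde v+F_3(0)\tilde w-\tfrac12u^2\tilde w+O(n^{-3s/p}).$$
Here we also used $\tilde u^2=u^2+O(n^{-3s/p})$. The first term has the same law under both hypotheses. The next two have mean zero, by (15) and (21). By (17) and (21), the prior means of $\beta_0$ therefore differ by
$$c^3r\theta\,P_X(\mathcal A)+O(n^{-3s/p})\asymp c^3r/\sqrt{\log n}.$$
This proves Case III and the lower bound in part (ii). The upper bound in part (ii) is Theorem 1 with any weight smoothness larger than $s$.

In every construction, the law of $O$ is absolutely continuous with respect to $P_*$, and $(g_0,h_0)$ can be made arbitrarily close to $(g_*,h_*)$ in $\mathcal C^s\times\mathcal C^t$. This gives the last assertion of the theorem. ∎
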